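# Minimax Regret for Stochastic Shortest Path with Adversarial Costs and Aggregate Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of the stochastic shortest path problem with adversarial costs and known transition when the learner is told only the total cost of each episode. Up to logarithmic factors, it equals

$$\min\Big\{DK,\ \ (SA)^{1/3}(DTK)^{2/3},\ \ \sqrt{\min\{S,\bar T\}\,DTSAK}\Big\}$$

for every number of episodes $K$. Here $D$ is the diameter, $S$ and $A$ count states and actions, and $T\ge D$ and $\bar T\ge T$ bound the expected hitting time of the optimal policy from the initial state and from the worst state. The upper bound is efficient and holds with high probability against adaptive adversaries. The lower bound uses i.i.d. costs.

With richer feedback, Chen, Luo and Wei showed that $T$ can replace the horizon and that $\bar T$ does not affect the rate. Our result shows that this fails for aggregate feedback. Rare long episodes create a $K^{2/3}$ regime and can raise the dependence on the number of states from $\sqrt S$ to $S$. Our algorithm controls their variance by occasionally cutting an episode short and flipping the sign of its cost, and by drawing deterministic policies from a determinantal distribution.

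## 1 Introduction

In the stochastic shortest path (SSP) problem, a learner repeatedly steers a Markov decision process (MDP) to a goal and pays for every step. An adversary changes the costs between episodes. The regret compares the learner's payments over $K$ episodes with the expected cost of the best fixed policy. Unlike in a finite-horizon problem, an episode has no maximum length.

Two quantities could take the place of the horizon. One is the optimal policy's expected hitting time $T_\star$ from the initial state. The other is its expected hitting time $T_{\max}$ from the worst state, which can be arbitrarily larger. For known transition, Chen, Luo and Wei (2021) proved regret bounds of $\tilde O(\sqrt{DT_\star K})$ with full information and $\tilde O(\sqrt{DT_\star SAK})$ with bandit feedback, together with matching lower bounds (for constant $A$ in the bandit case). Much of their work goes into keeping $T_{\max}$ out of these rates.

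Their bandit model reveals nothing about costs during an episode and then lists the cost of every visited state-action pair. Often only the sum is available, such as the delay of a packet or the fuel used on a trip. This is *aggregate feedback*, the model in which bandit routing was studied by Awerbuch and Kleinberg (2004). Its minimax regret is known for finite-horizon MDPs (Lancewicki and Mansour, 2025). For general SSP, we know of no earlier method that gives $\sqrt K$ regret without a polynomial dependence on $T_{\max}$.

We solve this problem for known transition. Given bounds $T\ge T_\star$ and $\bar T\ge T_{\max}$ with $D\le T\le\bar T\le\infty$, define

$$\mathcal R=\min\Big\{DK,\ \ (SA)^{1/3}(DTK)^{2/3},\ \ \sqrt{\min\{S,\bar T\}\,DTSAK}\Big\}.\tag{1}$$

Our results are as follows (see also Table 1).

- An efficient algorithm has regret $\tilde O(\mathcal R)$ with high probability against an adaptive adversary, for every $K$ (Corollary 6). In particular, $\tilde O(S\sqrt{ADTK})$ is achievable with no assumption on $T_{\max}$.
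- Every learner has expected regret $\Omega(\mathcal R)$, even with i.i.d. costs (Theorem 7). The two bounds match in all six parameters at once.

SSP is therefore polynomially harder than a finite-horizon problem with the same expected episode length. For example, let $D$, $T$ and $A$ be constants. With a constant horizon, the minimax regret is $\tilde\Theta(\sqrt{SK})$ for $K\ge S$. With only a constant *expected* horizon, it is $\tilde\Theta(S^{1/3}K^{2/3})$ for $S\le K\le S^4$, and $\tilde\Theta(S\sqrt K)$ afterwards.

**Table 1.** Minimax regret under aggregate feedback, up to logarithmic factors, with $M=\min\{S,\bar T\}$. The table shows the case $M>T$. If $M\le T$, the middle regime is absent and the other two meet at $K=SAMT/D$.

| Number of episodes | Minimax regret (this work) |
|---|---|
| $K\le SAT^2/D$ | $DK$ |
| $SAT^2/D\le K\le SAM^3/(DT)$ | $(SA)^{1/3}(DTK)^{2/3}$ |
| $K\ge SAM^3/(DT)$ | $\sqrt{M\,DTSAK}$ |

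**Techniques.** Like Chen, Luo and Wei (2021), we run Online Mirror Descent (OMD) with a log-barrier over occupancy measures. They control the learner's variance by *skewing*, which gives extra weight to costs paid late in an episode. A learner who sees only the total does not know when a cost was paid. We obtain a skew by a different mechanism. With small probability, the learner switches early to the fastest policy and reports the total cost *with a minus sign*.

The second difficulty is that the usual likelihood-ratio estimator gains variance at every step. We draw one deterministic policy per episode, with probability proportional to a determinant. This reproduces the desired occupancy measure exactly, and the estimator then gains variance once per state, however often the state is visited.

For the lower bound, we hide a long sequence of decisions in a rarely entered part of the MDP, behind a corridor whose cost masks them.

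**Related work.** Rosenberg and Mansour (2021) introduced adversarial SSP. Later work covers unknown transition (Chen and Luo, 2021), policy optimization (Chen, Luo and Rosenberg, 2022), and sparse costs (Johnson et al., 2025). All of it assumes that individual costs are observed.

Aggregate feedback with a fixed horizon $H$ was studied by Efroni et al. (2021) and Cohen et al. (2021). Lancewicki and Mansour (2025) proved the rate $\tilde\Theta(H^2\sqrt{SAK})$ for known transition with $S$ states per step. Related results concern acyclic graphs (Maiti et al., 2025), best-of-both-worlds guarantees (Ito et al., 2025), and linear MDPs (Liu et al., 2026).

One can truncate SSP episodes at length $H$ and apply existing algorithms. This gives regret $\tilde O(H^2\sqrt{SAK})$, or $\tilde O(HS\sqrt{AK})$ by exponential weights over all deterministic policies (Bubeck et al., 2012). Unless $H$ exceeds $T_{\max}$, truncation adds up to $DT_\star K/H$. Even with small-loss bounds for linear bandits (Ito et al., 2020), this route gives only $K^{2/3}$ regret when $T_{\max}$ is unrestricted.

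Several of our ingredients have earlier sources.

- Layers of random duration come from Chen, Luo and Rosenberg (2022), whose layers all have the same mean length.
- The resampling estimator is that of Williams (1992), used for aggregate feedback by Ito et al. (2025), building on Maiti et al. (2025).
- The determinantal weights are a form of Wachspress coordinates (Warren, 1996), and are related to the matrix-tree theorem.
- Our two negative bias terms adapt ideas of Chen, Luo and Wei (2021), Lee et al. (2020), and Zimmert and Lattimore (2022).
- The lower bound combines the shared noise of Cohen et al. (2017) with the rarely active costs of Chen, Luo and Wei (2021).

## 2 Preliminaries

The MDP has a state set $\mathcal S$ of size at most $S$, an initial state $s_0$, a goal $g\notin\mathcal S$, at most $A$ actions per state, and a known transition function $P$. We discard states that cannot be reached from $s_0$.

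Before episode $k$, the adversary chooses a cost $c_k(s,a)\in[0,1]$ for every pair, possibly using the history of earlier episodes. The learner starts at $s_0$ and acts until it reaches $g$, observing the states along the way. It then receives one number,

$$L_k=\sum_{t=1}^{I_k}c_k(s_k^t,a_k^t),$$

where $I_k$ is the length of the episode.

**Proper policies.** A stationary policy $\pi$ is *proper* if it reaches $g$ almost surely from every state. Write $T^\pi(s)$ for its expected hitting time from $s$, and $J_k^\pi(s)$ for its expected cost under $c_k$. The *fast policy* $\pi^f$ minimizes $T^\pi(s)$ at all states. We assume $T^{\pi^f}(s)\le D$ for all $s$, so that $D\ge1$.

**Learning objective.** For a deterministic proper policy $\pi$, let

$$R_K(\pi)=\sum_{k=1}^K\big(L_k-J_k^\pi(s_0)\big).$$

The regret is $R_K=\max_\pi R_K(\pi)=R_K(\pi^\star)$, where $\pi^\star$ is optimal in hindsight from every state. Set $T_\star=T^{\pi^\star}(s_0)$ and $T_{\max}=\max_sT^{\pi^\star}(s)$.

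These quantities are random when the adversary is adaptive. We therefore bound $R_K(\pi)$ uniformly over the class $\Pi(T,\bar T)$ of deterministic proper policies with $T^\pi(s_0)\le T$ and $\max_sT^\pi(s)\le\bar T$. This bounds $R_K$ whenever $T_\star\le T$ and $T_{\max}\le\bar T$.

**Other notation.** We write $|q|$ for the $\ell_1$ norm and $\|q\|$ for the Euclidean norm. Products, quotients and maxima of vectors are coordinatewise. $\mathbb E_k$ conditions on $c_k$ and on everything before episode $k$. $D_\psi$ is the Bregman divergence of $\psi$. The notation $\tilde O$ hides factors polylogarithmic in $S,A,T,K$ and $1/\delta$.

## 3 Minimax Regret for the Aggregate Feedback Setting

Section 3.1 develops the algorithm and Section 3.2 gives the lower bound. All proofs are in Appendix A.

### 3.1 Optimal high-probability regret

The learner will estimate costs by multiplying the observed total by a *score vector*. We must control the second moment of the total and the norm of the score. The first two ideas below handle the total, and the third handles the score.

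**First idea: layers of doubling length.** The learner needs to know roughly how long an episode has lasted. An exact clock would multiply the dimension by the horizon, so we use a coarse random one.

**Definition 1.** Fix $H\ge D$. Let $n=\lceil\log_2H\rceil+\lceil\log_2(2K)\rceil$ and $h_j=\min\{2^{j-1},H\}$ for $j\in[n]$. In a *layered episode with cutoff* $\kappa\in\{0,\dots,n\}$, the learner keeps a counter $j$, initially $1$, and repeats the following until it reaches the goal.

- If $j\le\kappa$, then with probability $1/(h_j+1)$ it increments $j$ without moving. Otherwise it takes one action, chosen by a policy on $\mathcal X=\mathcal S\times[n]$.
- If $j>\kappa$, it follows $\pi^f$.

The *occupancy measure* $q(s,a,j)$ of a policy on $\mathcal X$ is the expected number of times $a$ is taken at $(s,j)$ when $\kappa=n$. Write $q^j=q(\cdot,\cdot,j)$ and $q^j(s)=\sum_aq^j(s,a)$. The probability of entering layer $j$ at state $s$ is $\nu^j(s)$, where

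$$\nu^1(s)=\mathbb I\{s=s_0\},\qquad \nu^{j+1}(s)=q^j(s)/h_j.$$

The occupancy measures form the polytope $\Omega$ of nonnegative solutions to

$$\Big(1+\frac1{h_j}\Big)q^j(s)-\sum_{s',a'}P(s\mid s',a')\,q^j(s',a')=\nu^j(s),\qquad (s,j)\in\mathcal X.\tag{2}$$

It has $d\le SAn$ coordinates.

Fix a cost function $c$, and let $J^f$ be the cost-to-go of $\pi^f$ under $c$. The expected cost of an episode with cutoff $j$ is the affine function

$$G_j(q)=\sum_{i\le j}\langle q^i,c\rangle+\langle\nu^{j+1},J^f\rangle.$$

**Second idea: skewing by a sign flip.** Fix $0<\lambda\le1/(6nH)$. Independently of the policy, draw the cutoff with $\Pr(\kappa=j)=\lambda h_{j+1}$ for $0\le j<n$. These probabilities sum to some $p\le1/6$, and $\kappa=n$ otherwise. From the observed cost $L$, form

$$Y=\begin{cases}-L,&\kappa<n,\\[2pt] \dfrac{1+p}{1-p}\,L,&\kappa=n.\end{cases}$$

Then $|Y|\le3L$. An early cutoff removes weight from late costs, and the sign flip turns this into added weight. To make this precise, define

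$$\Delta(q)=\lambda\sum_{j=0}^{n-1}h_{j+1}\big(G_n(q)-G_j(q)\big),\qquad F(q)=G_n(q)+\Delta(q),\qquad \Phi(q)=F(q)+4\lambda D|q|.$$

All three functions are affine on $\Omega$. We write $F_k$ and $\Phi_k$ when $c=c_k$. The surrogate $\Phi$ pays for both the mean and the second moment of the learner's cost.

**Lemma 2.** *Suppose the learner follows a stationary policy on $\mathcal X$, possibly drawn at random independently of $\kappa$, with mean occupancy measure $q$. Then $\mathbb E[Y]=F(q)$ and*

$$\mathbb E\Big[L+\frac{\lambda}{4n}L^2\Big]\le\Phi(q)+4\lambda D^2.$$

On the comparator's side, the surrogate adds only a term proportional to the expected hitting time from $s_0$, plus the cost of running out of layers.

**Lemma 3.** *For every cost sequence there is $u\in\Omega$ such that, for every deterministic proper policy $\pi$,*

$$\sum_k\Phi_k(u)\le\sum_kJ_k^\pi(s_0)+7\lambda DK\,T^\pi(s_0)+DK\beta_\pi.$$

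*Here $\beta_\pi$ is the probability that $\pi$, run with cutoff $n$, leaves layer $n$ before reaching the goal. We always have $\beta_\pi\le T^\pi(s_0)/H$, and $\beta_\pi\le1/K$ if $\max_sT^\pi(s)\le H/2$.*

**Third idea: committing to a determinantal policy.** Let $q\in\Omega$ have positive entries. We use two rules for playing $q$, each with a score $\xi\in\mathbb R^d$.

*Resampling.* At each visit to $x\in\mathcal X$, draw a fresh action from $\pi_q(a\mid x)\propto q(x,a)$. If $N(x,a)$ counts the actions taken and $N(x)=\sum_aN(x,a)$, set

$$\xi(x,a)=N(x,a)-\pi_q(a\mid x)N(x).$$

*Committing.* Write (2) as $\sum_{x,a}q(x,a)\,b(x,a)=e$, where $b(x,a)\in\mathbb R^{\mathcal X}$ and $e$ is the indicator of $(s_0,1)$. For weights $w\in\mathbb R^d$, let $B_w$ be the square matrix whose column $x$ is $\sum_aw(x,a)b(x,a)$. For a deterministic policy $\sigma$ on $\mathcal X$, let $B_\sigma$ have columns $b(x,\sigma(x))$. Draw $\sigma$ with probability

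$$\mu_q(\sigma)=\frac{\det B_\sigma}{\det B_q}\prod_{x\in\mathcal X}q(x,\sigma(x)),\tag{3}$$

follow it throughout the layers, and set

$$\xi(x,a)=\mathbb I\{\sigma(x)=a\}-\Pr_{\sigma'\sim\mu_q}\big(\sigma'(x)=a\big).$$

Without the determinant, fixing one random action per state would change the occupancy measure, because states are revisited. The determinant corrects this exactly.

**Lemma 4.** *Equation (3) defines a probability distribution, which can be sampled and whose marginals can be computed with polynomially many arithmetic operations. Under either rule:*

1. *The mean occupancy measure is $q$, and the coordinates of $\xi$ sum to zero.*
2. *For every $u\in\Omega$, $\ \mathbb E\big[Y\langle u,\xi/q\rangle\big]=F(u)-F(q)$.*
3. *For every integer $t\ge1$, the following hold together with probability at least $1-3\cdot2^{-t}$: $L\le5nHt$, and $\|\xi\|^2$ is at most $20nHt^2$ under resampling and at most $2nS$ under committing.*

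Choosing the better rule makes $\|\xi\|^2$ of order $\min\{S,H\}$, up to logarithms. Algorithm 1 combines the three ideas with two negative bias terms, which absorb the estimation error at the comparator.

---

**Algorithm 1: Log-barrier OMD with sign flips**

**Input:** $H\ge D$, $\ \lambda\in(0,\frac1{6nH}]$, $\ \delta\in(0,1)$.

**Parameters:** $\iota=\lceil4\log_2(40SAnHK/\delta)\rceil$, $\ \Xi=20n\iota^2\min\{S,H\}$, $\ \theta=\frac{\lambda}{16\iota}$, $\ \gamma=\frac{\theta}{36\,\Xi}$, $\ \eta=\frac{\gamma}{16\iota}$.

**Initialization:** $\psi(q)=-\frac1\eta\sum_{i=1}^d\ln q(i)$, $\ q_1=\arg\min_{q\in\Omega}\psi(q)$, $\ \rho_0=0$.

**For** $k=1,\dots,K$:

1. Draw a cutoff and play $q_k$, committing if $S\le H$ and resampling otherwise. Observe $L_k$ and form $Y_k$ and $\xi_k$.
2. Let $\mathcal E_k=\{L_k\le5nH\iota,\ \|\xi_k\|^2\le\Xi\}$ and $z_k=\mathbb I\{\mathcal E_k\}Y_k\xi_k+4\lambda Dq_k$.
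3. Set $\rho_k=\max\{\rho_{k-1},1/q_k\}$ and $\displaystyle\ell_k=\frac{z_k-\gamma z_k^2}{q_k}-\frac{\rho_k-\rho_{k-1}}{4\eta}$.
4. Update $q_{k+1}=\arg\min_{q\in\Omega}\ \langle q,\ell_k\rangle+D_\psi(q,q_k)$.

---

Each update is a convex program with at most $SAn$ variables and $Sn$ linear equalities. When the algorithm commits, the update does not even use the trajectory.

**Theorem 5.** *Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies, for all deterministic proper policies $\pi$ simultaneously,*

$$R_K(\pi)\le O\Big(\frac{n^2\iota^5\,SA\min\{S,H\}}{\lambda}\Big)+\lambda DK\big(7T^\pi(s_0)+5D\big)+DK\beta_\pi.$$

**Corollary 6.** *Let $D\le T\le\bar T\le\infty$ with $T$ finite, and put $H^\star=DTK/\mathcal R$. If $\mathcal R=DK$, always follow $\pi^f$. Otherwise run Algorithm 1 with $H=\min\{H^\star,2\bar T\}$ and $\lambda=1/(6nH^\star)$. With probability at least $1-\delta$,*

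$$\max_{\pi\in\Pi(T,\bar T)}R_K(\pi)=\tilde O(\mathcal R).$$

*For a suitable choice of $\delta$, the same bound holds in expectation.*

### 3.2 Lower bound

Each of the three terms in (1) is tight in its own range.

**Theorem 7.** *There is a universal constant $c>0$ with the following property. Let $S\ge5$, $A\ge3$, $K\ge1$, $D\ge1$ and $\max\{D,6\}\le T\le\bar T\le\infty$, with $T$ finite. There is an MDP with at most $S$ states, at most $A$ actions per state and diameter at most $D$, all of whose deterministic stationary policies lie in $\Pi(T,\bar T)$, such that every learner has $\mathbb E[R_K]\ge c\,\mathcal R$ under some i.i.d. sequence of cost functions.*

In the construction, an episode enters a region of length about $h$ with probability about $T/h$. The region contains about $\min\{h,S\}$ consecutive decisions, all of which must be inferred from one noisy total. A learner who ignores these decisions loses about $DTK/h$. A learner who tries to learn them loses about $\sqrt{\min\{h,S\}DTSAK}$. The adversary chooses $h$ between roughly $T$ and $\bar T$ to maximize the smaller quantity. A fixed horizon removes this choice, which explains why the $K^{2/3}$ regime does not occur there.

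## 4 Conclusion

We have characterized the minimax regret of adversarial SSP with known transition and aggregate feedback, up to logarithmic factors and for every number of episodes. The expected hitting time from the initial state suffices for $\sqrt K$ regret, but it no longer determines the rate. The worst-state hitting time also enters, until it reaches the number of states.

Our optimal tuning uses $T$ and $\bar T$, although Theorem 5 holds for all comparators under any tuning. We have not optimized logarithmic factors. The main remaining question is unknown transition. Theorem 7 still applies there, but the distribution (3) depends on $P$, and we do not know whether $\tilde O(S\sqrt{ADTK})$ remains achievable.

## Appendix A. Omitted details for Section 3

### A.1 Basic facts about layered episodes

**Length.** The number of actions taken in layer $j$ is dominated by a geometric variable on $\{0,1,\dots\}$ with mean $h_j$. Hence, after any number of steps and given the whole past, the expected number of remaining steps is at most $nH+D\le2nH$.

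By Markov's inequality, each block of $\lceil4nH\rceil\le5nH$ steps ends the episode with conditional probability at least $1/2$. So the length $I$ is dominated by $5nH$ times a geometric variable on $\{1,2,\dots\}$ with parameter $1/2$. For integers $t\ge1$,

$$\Pr(I>5nHt)\le2^{-t},\qquad \mathbb E[I^4]\le150\,(5nH)^4.\tag{4}$$

**The polytope.** The expected number of coin tosses at $(s,j)$ is $(1+1/h_j)q^j(s)$, of which $q^j(s)/h_j$ increment the counter. Equating tosses with arrivals gives (2).

For a stationary policy $\pi$ on $\mathcal X$, viewed as a weight vector, $B_\pi$ is block triangular. Its diagonal blocks are $(1+1/h_j)\mathrm{Id}-P_j^\top$ with $P_j$ substochastic. All their eigenvalues have positive real part, so $\det B_\pi>0$. Thus (2) has a unique solution with prescribed action proportions, and every $q\in\Omega$ is the occupancy measure of $\pi_q$.

We have $|q|\le nH$ on $\Omega$. The uniform policy has a strictly positive occupancy measure, since the counter can reach any layer while the learner is still at $s_0$.

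Finally, $h_1=1$ and $h_{j+1}\le2h_j$ give

$$\sum_{j=0}^{n-1}h_{j+1}|\nu^{j+1}|=1+\sum_{j=1}^{n-1}\frac{h_{j+1}}{h_j}|q^j|\le1+2|q|.\tag{5}$$

### A.2 Proof of Lemma 2

Both claims are affine in $q$, so we may condition on the policy. Averaging over the cutoff gives

$$\mathbb E[L]=G_n(q)-\Delta(q),\qquad \mathbb E[Y]=(1+p)G_n(q)-\lambda\sum_{j<n}h_{j+1}G_j(q)=F(q).$$

Put $\Lambda=\sum_{j=1}^nh_j\langle q^j,c\rangle$. Costs are nonnegative and $0\le J^f\le D$, so for $j<n$,

$$G_n(q)-G_j(q)\ge\langle q^{j+1},c\rangle-D|\nu^{j+1}|.$$

By (5), $\Delta(q)\ge\lambda\Lambda-\lambda D(1+2|q|)$. Therefore

$$\mathbb E[L]=F(q)-2\Delta(q)\le\Phi(q)-2\lambda\Lambda+2\lambda D.\tag{6}$$

Now split $L$ into the costs $L^1,\dots,L^n$ paid in the layers and the cost $L^f$ paid afterwards. For step costs $y_t\in[0,1]$,

$$\Big(\sum_ty_t\Big)^2\le2\sum_ty_t\cdot\#\{t':t'\ge t\}.$$

Given the past up to a step in layer $j$, the expected number of steps left in that layer, including this one, is at most $1+h_j\le2h_j$. Hence $\mathbb E[(L^j)^2]\le4h_j\langle q^j,c\rangle$. The same argument gives $\mathbb E[(L^f)^2]\le2D^2$. By Cauchy–Schwarz,

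$$\mathbb E[L^2]\le(n+1)(4\Lambda+2D^2)\le8n(\Lambda+D^2).$$

Multiply by $\lambda/(4n)$, add (6), and use $D\ge1$. ∎

### A.3 Proof of Lemma 3

Let $c=\frac1K\sum_kc_k$, so that $\sum_k\Phi_k=K\Phi$. Consider the layered process with cutoff $n$, step cost $c+6\lambda D$, and terminal cost $J^f(s)$ on leaving layer $n$ at $s$. Its objective is $G_n(q)+6\lambda D|q|$.

Every policy terminates, so some stationary policy is optimal from all states at once (Bertsekas and Tsitsiklis, 1991). Let $u$ be its occupancy measure and $\nu^j$ its entry probabilities.

Since $6\lambda D\le1$, following $\pi^f$ from $(s,j)$ costs at most $J^f(s)+D$ in this process. The optimal cost-to-go is no larger, and removing the surcharge $6\lambda D$ only lowers it. Thus $G_n(u)-G_j(u)\le D|\nu^{j+1}|$, and (5) gives $\Delta(u)\le\lambda D(1+2|u|)$.

Let $q_\pi$ be the occupancy measure of running $\pi$ in every layer. By optimality of $u$,

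$$\Phi(u)\le G_n(u)+6\lambda D|u|+\lambda D\le G_n(q_\pi)+6\lambda D|q_\pi|+\lambda D.$$

The layered run is an initial segment of an ordinary run of $\pi$. Hence $|q_\pi|\le T^\pi(s_0)$ and $G_n(q_\pi)\le\frac1K\sum_kJ_k^\pi(s_0)+D\beta_\pi$. Together with $T^\pi(s_0)\ge1$, this proves the main inequality.

For the bounds on $\beta_\pi$, let $\nu^j$ now refer to $q_\pi$. First, $\beta_\pi=|\nu^{n+1}|=|q_\pi^n|/H\le T^\pi(s_0)/H$. Next, suppose $\max_sT^\pi(s)\le H/2$. Then $|q_\pi^j|\le|\nu^j|H/2$, so $|\nu^{j+1}|\le|\nu^j|/2$ in each of the $\lceil\log_2(2K)\rceil$ layers with $h_j=H$. This gives $\beta_\pi\le1/K$. ∎

### A.4 Proof of Lemma 4

Under both rules, $\sum_a\xi(x,a)=0$ for every $x$. Fix $u\in\Omega$ and set $q_\tau=q+\tau(u-q)$. For small $|\tau|$, this is a positive point of $\Omega$, and $\frac{d}{d\tau}F(q_\tau)=F(u)-F(q)$.

**Committing.** The determinant is multilinear in the columns, so

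$$\det B_w=\sum_\sigma\det B_\sigma\prod_xw(x,\sigma(x)).$$

Each $\det B_\sigma$ is positive, so (3) is a probability distribution.

The probability that $\sigma$ takes prescribed actions on a set of states is $\det B_w/\det B_q$, where $w$ is $q$ with the other actions at those states set to zero. This gives the marginals. It also lets us sample $\sigma$ one state at a time, using $O(d)$ determinants.

Let $B^{x\leftarrow e}$ denote $B$ with column $x$ replaced by $e$. By Cramer's rule, the occupancy measure of $\sigma$ satisfies

$$q_\sigma(x,a)\det B_\sigma=\mathbb I\{\sigma(x)=a\}\det B_\sigma^{x\leftarrow e}.$$

Multilinearity in the remaining columns gives

$$\sum_\sigma\mu_q(\sigma)q_\sigma(x,a)=q(x,a)\,\frac{\det B_q^{x\leftarrow e}}{\det B_q}=q(x,a).$$

The last equality holds because the columns of $B_q$ sum to $e$. This proves part 1.

Applying part 1 to $q_\tau$ gives $F(q_\tau)=\sum_\sigma\mu_{q_\tau}(\sigma)F(q_\sigma)$. Moreover,

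$$\frac{d}{d\tau}\ln\mu_{q_\tau}(\sigma)\Big|_{\tau=0}=\sum_{x,a}\xi(x,a)\frac{u(x,a)-q(x,a)}{q(x,a)}=\langle u,\xi/q\rangle.$$

Since $\mathbb E[Y\mid\sigma]=F(q_\sigma)$, differentiating proves part 2.

Each state contributes at most $2$ to $\|\xi\|^2$. With $L\le I$ and (4), this proves part 3.

**Resampling.** Part 1 was shown in Section A.1. The probability of a complete episode under $\pi_{q_\tau}$ is a factor independent of $\tau$ times $\prod_{x,a}\pi_{q_\tau}(a\mid x)^{N(x,a)}$. Its logarithmic derivative at $\tau=0$ is

$$\sum_{x,a}N(x,a)\Big(\frac{u(x,a)}{q(x,a)}-\frac{\sum_{a'}u(x,a')}{\sum_{a'}q(x,a')}\Big)=\langle u,\xi/q\rangle.$$

Part 2 follows by differentiating $F(q_\tau)=\mathbb E_{\pi_{q_\tau}}[Y]$. Differentiation under the expectation is valid because the likelihood ratio is at most $(1+C|\tau|)^I$ for some $C=C(q,u)$, its logarithmic derivative is $O(I)$, $|Y|\le3I$, and $I$ has an exponential tail.

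Finally, $\xi$ is a sum of martingale differences, one per step, each of norm at most $\sqrt2$. Apply Lemma 9 to the first $\lfloor5nHt\rfloor$ steps. The probability that $I\le5nHt$ and $\|\xi\|^2>20nHt^2$ is at most $2e^{-t}$. With (4), this proves part 3. ∎

### A.5 Proof of Theorem 5

We first analyze the update itself.

**Lemma 8.** *Suppose $\gamma\|z_k\|_\infty\le1/2$ for all $k$. With probability at least $1-d(K+1)e^{-\iota}$, every $v\in\Omega$ with $v\ge e^{-\iota}q_1$ satisfies*

$$\sum_k\Big(\langle\mathbf 1,z_k\rangle-\Big\langle v,\frac{\mathbb E_kz_k}{q_k}\Big\rangle\Big)\le\frac{2d\iota}{\eta}+2\gamma\sum_k\|z_k\|^2-\frac{\langle v,\rho_K\rangle}{16\eta}.$$

*Proof.* Define the vectors

$$M_k=\sum_{t\le k}\frac{z_t-\mathbb E_tz_t-\gamma z_t^2}{q_t},\qquad r_k=q_k(\rho_k-\rho_{k-1})=1-\frac{\rho_{k-1}}{\rho_k}\in[0,1]^d.$$

*Concentration.* Fix a coordinate and omit it from the notation. Let $W_0=1$, $W_k=\exp(\gamma M_k/\rho_k)$ and $x=\gamma z_k/(q_k\rho_k)$. The value $\rho_k$ is determined before episode $k$, and $q_k\rho_k\ge1$. Thus $|x|\le1/2$ and

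$$W_k\le W_{k-1}^{\rho_{k-1}/\rho_k}\exp\big(x-x^2-\mathbb E_kx\big).$$

Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, we get $\mathbb E_kW_k\le W_{k-1}^{\rho_{k-1}/\rho_k}\le1+W_{k-1}$. Hence $\mathbb EW_K\le K+1$. Markov's inequality and a union bound show that, with the stated probability, in every coordinate,

$$M_K\le\frac{\iota\rho_K}{\gamma}=\frac{\rho_K}{16\eta}.\tag{7}$$

*Mirror descent.* Put $y_k=\eta q_k\ell_k$. Coordinatewise, $|y_k|\le\frac32\eta|z_k|+\frac14r_k\le\frac12$. The optimality condition for $q_{k+1}$ gives

$$\langle q_k-v,\ell_k\rangle\le D_\psi(v,q_k)-D_\psi(v,q_{k+1})+\big[\langle q_k-q_{k+1},\ell_k\rangle-D_\psi(q_{k+1},q_k)\big].$$

Maximizing the bracket over all positive vectors in place of $q_{k+1}$ bounds it by

$$\frac1\eta\sum_i\big(y_k(i)-\ln(1+y_k(i))\big)\le\frac{\|y_k\|^2}\eta\le\frac92\eta\|z_k\|^2+\frac{|r_k|}{8\eta}.$$

Also, $D_\psi(v,q_1)\le\psi(v)-\psi(q_1)\le d\iota/\eta$.

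By the definition of $\ell_k$, the left side of the lemma equals

$$\sum_k\Big(\langle q_k-v,\ell_k\rangle+\gamma\|z_k\|^2+\frac{|r_k|}{4\eta}\Big)+\langle v,M_K\rangle-\frac{\langle v,\rho_K\rangle}{4\eta}.$$

By (7) and $\frac92\eta\le\gamma$, this is at most

$$\frac{d\iota}\eta+2\gamma\sum_k\|z_k\|^2+\frac3{8\eta}\sum_k|r_k|-\frac{3\langle v,\rho_K\rangle}{16\eta}.$$

In each coordinate, $\sum_kr_k\le1+\ln(q_1\rho_K)\le1+\iota+\ln(v\rho_K)$. Since $3\ln y\le1+y$ for $y>0$,

$$\frac3{8\eta}\sum_k|r_k|\le\frac{d(4+3\iota)}{8\eta}+\frac{\langle v,\rho_K\rangle}{8\eta}.$$

The lemma follows because $\iota\ge1$. ∎

We now prove the theorem. Let $X_k=L_k\mathbb I\{\mathcal E_k\}$. The parameters satisfy $\iota\ge n$ and $\theta\le1/(96nH\iota)$.

**Size of the estimator.** We have $\|4\lambda Dq_k\|\le4\lambda DnH\le D$. Hence

$$\|z_k\|\le3X_k\sqrt\Xi+D\le16nH\iota\sqrt\Xi.$$

This verifies the hypothesis of Lemma 8. It also gives

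$$2\gamma\|z_k\|^2\le36\gamma\Xi X_k^2+4\gamma D^2\le\theta X_k^2+\lambda D^2.\tag{8}$$

**Bias of the estimator.** Under both rules, $|Y_k\xi_k(i)|\le3I_k^2$. By Cauchy–Schwarz, (4) and part 3 of Lemma 4,

$$\big|\mathbb E_k[Y_k\xi_k(i)\mathbb I\{\mathcal E_k^c\}]\big|\le1600\,(nH)^2\,2^{-\iota/2}\le\frac1K.$$

Parts 1 and 2 of Lemma 4 then give, for all $v\in\Omega$,

$$\langle\mathbf 1,z_k\rangle-\Big\langle v,\frac{\mathbb E_kz_k}{q_k}\Big\rangle\ge\Phi_k(q_k)-\Phi_k(v)-\frac{\langle v,\rho_K\rangle}K.\tag{9}$$

**Regret on the surrogate.** Take $u$ from Lemma 3 and set $v=(1-e^{-\iota})u+e^{-\iota}q_1$. This point depends on the realized costs, which is allowed because Lemma 8 holds for all $v$ at once. Since $|\Phi_k|\le7nH$ on $\Omega$, replacing $v$ by $u$ changes $\sum_k\Phi_k$ by at most $1$.

Combine Lemma 8 with (8) and (9). As $16\eta\le1$, the terms involving $\rho_K$ have a nonpositive sum, and

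$$\sum_k\Phi_k(q_k)\le\sum_k\Phi_k(u)+1+\frac{2d\iota}\eta+\theta\sum_kX_k^2+\lambda D^2K.\tag{10}$$

**Actual cost.** For $y\in[0,1/2]$ we have $e^{y+y^2}\le1+y+4y^2$. Taking $y=\theta X_k$ shows that

$$\exp\Big(\theta\sum_{t\le k}\big(X_t+\theta X_t^2-\mathbb E_t[L_t+4\theta L_t^2]\big)\Big)$$

is a supermartingale. Since $4\theta\le\lambda/(4n)$, Markov's inequality and Lemma 2 give, with probability at least $1-e^{-\iota}$,

$$\sum_kX_k+\theta\sum_kX_k^2\le\sum_k\Phi_k(q_k)+4\lambda D^2K+\frac\iota\theta.\tag{11}$$

With probability at least $1-3K2^{-\iota}$, we have $X_k=L_k$ for all $k$. The three failure probabilities sum to at most $\delta$. Adding (10) and (11) cancels the squared costs and leaves

$$\sum_kL_k\le\sum_k\Phi_k(u)+5\lambda D^2K+1+\frac{2d\iota}\eta+\frac\iota\theta.$$

The last three terms are $O(n^2\iota^5SA\min\{S,H\}/\lambda)$. Lemma 3 completes the proof. ∎

### A.6 Proof of Corollary 6

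Suppose first that $\mathcal R=DK$. The fast policy has expected total cost at most $DK$. By the block argument behind (4), its total cost is $O(DK\log(2K/\delta))$ with probability at least $1-\delta$.

Otherwise, $D\le\mathcal R\le DK$ gives $T\le H^\star\le TK$, so the inputs to Algorithm 1 are valid. Fix $\pi\in\Pi(T,\bar T)$ and consider the three terms of Theorem 5.

The second term is $O(DTK/H^\star)=O(\mathcal R)$. By Lemma 3, the third is at most $\mathcal R$ if $H=H^\star$, and at most $D\le\mathcal R$ if $H=2\bar T$.

The first term is $\tilde O(SAH^\star\min\{S,H^\star,2\bar T\})$. If $\mathcal R$ is the second expression in (1), then $SA(H^\star)^2=\mathcal R$. If it is the third, then $SAH^\star\min\{S,\bar T\}=\mathcal R$. In both cases the first term is $\tilde O(\mathcal R)$.

For the expected bound, take $\delta=(2nHK)^{-2}$. The regret is always at most $\sum_kI_k$. By (4) and Cauchy–Schwarz, the failure event contributes $O(1)$. ∎

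### A.7 Proof of Theorem 7

The notation in this proof is local. Set

$$D'=\max\{1,D/6\},\qquad h=\tfrac16\min\{DTK/\mathcal R,\ \bar T\},\qquad p=\frac T{6h},$$

$$m=\lfloor\min\{h,S-4\}\rfloor,\qquad w=\lfloor(S-4)/m\rfloor.$$

Since $\mathcal R\le DK$, we have $h\ge T/6\ge D'$ and $p\le1$. Also $m\ge\min\{h,S\}/10$ and $mw\ge S/10$.

**The MDP.** The states are $s_0$, three *corridor* states in series, and a *maze* of $m$ levels with $w$ states each.

- Every state has a *quit* action, which reaches $g$ with probability $1/D'$ and otherwise stays in place.
- At $s_0$, one *forward* action enters the corridor with probability $p$ and otherwise reaches $g$.
- Each corridor state has one forward action, which advances with probability $1/h$ and otherwise stays. The third corridor state advances to the first level.
- Each maze state has $A-1$ forward actions. Each advances to the next level with probability $m/h$ and otherwise stays. The last level advances to $g$.
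- Every level is entered at a uniformly random state.

The diameter is at most $D'\le D$. From any state other than $s_0$, every policy has expected hitting time at most $4h+D'\le5h\le\bar T$. From $s_0$, a deterministic stationary policy takes at most $\max\{D',1+5ph\}\le T$ steps in expectation. So all such policies lie in $\Pi(T,\bar T)$.

**The costs.** Each maze state $s$ has a good forward action $a^\star(s)$, chosen once, uniformly and independently. Put

$$\alpha=\frac{D'}{3h},\qquad \epsilon=\min\Big\{1,\ \frac m{110}\sqrt{\frac{(A-1)w}{\alpha pK}}\Big\}.$$

In episode $k$, independently draw $b_k\sim\mathrm{Bernoulli}(\alpha)$ and $Z_k$ with density $f(z)=30z^2(1-z)^2$ on $[0,1]$. Quit actions cost $1$. A forward action costs $0$ at $s_0$, costs $b_kZ_k$ in the corridor, and costs $b_k\epsilon\,\mathbb I\{a\ne a^\star(s)\}$ in the maze.

Given $a^\star$, the cost functions are i.i.d. It suffices to bound the regret averaged over $a^\star$, so we may assume that the learner is deterministic.

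**Step 1: regret in terms of good actions.** Let $\pi$ always move forward, using $a^\star$ in the maze. Its cost-to-go $V$ under the mean cost $\bar c$ satisfies $V\le3h\alpha/2=D'/2$.

Given $a^\star$, the cost function $c_k$ is independent of the trajectory in episode $k$. By telescoping, the expected regret to $\pi$ in that episode is the expected sum, along the trajectory, of the gaps

$$\bar c(s,a)+\sum_{s'}P(s'\mid s,a)V(s')-V(s).$$

A quit action has gap $1-V(s)/D'\ge1/2$. A wrong maze action has gap $\alpha\epsilon$. All other gaps are zero.

Let $Q$ be the probability that episode $k$ ends by quitting. The expected number of quit actions is $D'Q$. The maze is completed with probability at least $p-Q$, so the expected number of forward maze actions is at least $h(p-Q)$. Let $N_k(s,a)$ count the uses of $(s,a)$ in episode $k$. Since $\alpha\epsilon h\le D'/2$, the terms involving $Q$ have a nonnegative sum, and

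$$\mathbb E[R_K]\ge\alpha\epsilon\sum_{k=1}^K\Big(ph-\sum_{s\text{ in the maze}}\mathbb E\big[N_k(s,a^\star(s))\big]\Big).\tag{12}$$

**Step 2: the good action is hard to detect.** Fix a maze state $s$ and the good actions at all other states. Let $P_a$ be the law of the transcript when $a^\star(s)=a$. Let $P_0$ be its law when every forward action at $s$ costs $b_k\epsilon$. For each episode, the transcript lists first the trajectory and $b_k$, and then $L_k$.

The conditional laws under $P_0$ and $P_a$ differ only for $L_k$, and only when $b_k=1$ and $N_k(s,a)>0$. In that case, let $U_k$ be the number of forward corridor steps. Under both laws, $L_k$ is $U_kZ_k$ plus a constant, and the two constants differ by $\epsilon N_k(s,a)$. For any shift $t$,

$$\int_{\mathbb R}\big(\sqrt{f(z)}-\sqrt{f(z-t)}\big)^2dz\le t^2\int_0^1\big((\sqrt f)'\big)^2dz=10t^2.$$

So the conditional squared Hellinger distance satisfies

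$$\mathsf H_{k,a}^2\le10\,b_k\epsilon^2N_k(s,a)^2/U_k^2,$$

where the right side is read as zero if $N_k(s,a)=0$.

To bound its expectation, draw the following in advance for the episode: the outcome of the forward action at $s_0$, the state entered in each level, and the number of forward steps needed to leave each state. These variables and $b_k$ are independent.

The learner can reach $s$ only on an event of probability $p/w$. If it does, $U_k$ equals a sum $U$ of three geometric variables of mean $h$. Moreover, the number of forward actions at $s$ is at most a geometric variable of mean $h/m$, whose second moment is at most $2h^2/m^2$. Finally,

$$\mathbb E[U^{-2}]\le\sum_{t\ge3}\frac{\binom{t-1}2h^{-3}(1-1/h)^{t-3}}{(t-1)(t-2)}=\frac1{2h^2}.$$

Averaging over the forward actions $a$, we obtain

$$\frac1{A-1}\sum_a\mathbb E_{P_0}\sum_k\mathsf H_{k,a}^2\le\frac{10\,\alpha\epsilon^2pK}{(A-1)wm^2}\le\frac1{1024}.$$

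By Lemma 10, the average of $\mathrm{TV}(P_0,P_a)$ over $a$ is at most $1/4$.

**Step 3: conclusion.** Let $\phi_{k,a}$ be the conditional expectation of $N_k(s,a)$ given the transcript before episode $k$. It is the same function of the transcript under $P_0$ and under every $P_a$. It is nonnegative, and its sum over the forward actions is at most $ph/(mw)$. Since $A-1\ge2$,

$$\frac1{A-1}\sum_a\mathbb E_{P_a}[\phi_{k,a}]\le\frac{ph}{mw}\Big(\frac1{A-1}+\frac14\Big)\le\frac34\cdot\frac{ph}{mw}.$$

Average over the other good actions, sum over the $mw$ maze states, and substitute in (12). This gives

$$\mathbb E[R_K]\ge\frac{\alpha\epsilon phK}4=\frac{\epsilon pD'K}{12}=\Omega\Big(\min\Big\{\frac{DTK}h,\ \sqrt{\min\{h,S\}\,DTSAK}\Big\}\Big).$$

By the choice of $h$, the first term is at least $\mathcal R$. For the second, definition (1) gives

$$\min\{S,\bar T\}\,DTSAK\ge\mathcal R^2,\qquad \frac{DTK}{\mathcal R}\cdot DTSAK=\frac{SA(DTK)^2}{\mathcal R}\ge\mathcal R^2.$$

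Hence $\min\{h,S\}\,DTSAK\ge\mathcal R^2/6$, which proves the theorem. ∎

## Appendix B. Concentration and change-of-measure inequalities

**Lemma 9** (Pinelis, 1994, Theorem 3.5). *If $X_1,\dots,X_t$ are martingale differences in a Euclidean space with $\|X_i\|\le b$, then for all $r>0$,*

$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2tb^2}\Big).$$

Bounds of the next type are classical (Jacod and Shiryaev, 2003, Chapter V). We include a proof of the form used above.

**Lemma 10.** *Let $P$ and $Q$ be laws of a finite sequence of observations. Let $p_t$ and $q_t$ be the conditional densities of the $t$-th observation given the past, and let $\mathsf H_t^2=\int(\sqrt{p_t}-\sqrt{q_t})^2$. Then*

$$\mathrm{TV}(P,Q)\le\frac18+128\,\mathbb E_P\sum_t\mathsf H_t^2.$$

*Proof.* Let $\beta=1/128$. Each $\mathsf H_t^2$ is determined before observation $t$. Stop the sequence just before the first $t$ with $\sum_{i\le t}\mathsf H_i^2>\beta$. Call the stopped laws $P'$ and $Q'$. Let $M'$ be the stopped law with conditional densities $(p_t+q_t)/2$.

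Bounding KL divergence by $\chi^2$ divergence gives

$$\mathrm{KL}\Big(p_t\,\Big\|\,\frac{p_t+q_t}2\Big)\le\frac12\int\frac{(p_t-q_t)^2}{p_t+q_t}\le\mathsf H_t^2,$$

and the same holds for $q_t$. By the chain rule, $\mathrm{KL}(P'\|M')$ and $\mathrm{KL}(Q'\|M')$ are both at most $\beta$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(P',Q')\le\sqrt{2\beta}=1/8$.

Let $G$ be the event that no stop occurs. For any event $E$, the stopped sequence determines $E\cap G$. Therefore

$$P(E)-Q(E)\le P(E\cap G)-Q(E\cap G)+P(G^c)\le\frac18+\frac1\beta\,\mathbb E_P\sum_t\mathsf H_t^2.\qquad∎$$
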